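# KRYLOV CORRECTORS IN PROJECTION AND CONTRACTION METHODS FOR THE SUM OF A CONVEX AND A QUADRATIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two projection and contraction methods minimize the sum of a convex function and a convex quadratic for any proximal parameter $r>0$. The second solves a linear system in each iteration, and the first amounts to one conjugate gradient (CG) step on that system. We ask what happens with $m$ Krylov steps. Let $H$ be the Hessian of the quadratic and $\kappa=1+\|H\|/r$. We fix a relaxation factor in $(0,2)$ and assume exact arithmetic. If $2\le m\le c_0\sqrt\kappa$, then *every* memoryless, homogeneous Krylov solver with finite termination and a sufficient descent property makes the method diverge on some problem. This order is optimal, since $O(\sqrt\kappa)$ conjugate residual steps give convergence on all problems. For CG with $m\ge2$, the worst-case threshold is $\frac14\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$.

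**Key words:** *convex optimization, projection and contraction method, Douglas–Rachford splitting, Krylov subspace, conjugate gradient method*

**Mathematics Subject Classification:** *65F10, 65K05, 65K15, 90C25*

## 1 Introduction

### 1.1 The Model

We study the problem

$$\min\{\phi(x)=\theta(x)+\tfrac12x^THx+c^Tx\mid x\in\Omega\}.\tag{1.1}$$

Here $\theta:\mathbb R^n\to\mathbb R$ is convex, $H\ne0$ is symmetric positive semidefinite, and $\Omega$ is closed and convex. We assume that a solution exists and write $\phi^*$ for the optimal value. A standard instance is the basis pursuit denoising (BPDN) model of compressive sensing,

$$\min_x\ \tau\|x\|_1+\tfrac12\|Ax-\hat b\|^2.\tag{1.2}$$

### 1.2 Projection and Contraction (PC) Methods

Fix $r>0$ and $\gamma\in(0,2)$. The predictor and the error function at $x$ are

$$\tilde x=\arg\min_{y\in\Omega}\Big\{\theta(y)+(y-x)^T(Hx+c)+\frac r2\|y-x\|^2\Big\},\qquad e(x)=x-\tilde x.$$

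The zeros of $e$ are the solutions of (1.1). Put $e^k=e(x^k)$, $G=I+H/r$ and $\kappa=\|G\|$. Shen and Wang [16] adapt two methods of He [7] to (1.1):

$$\textbf{PC Method I:}\quad x^{k+1}=x^k-\gamma\frac{\|e^k\|^2}{\|e^k\|_G^2}\,e^k,\qquad\quad\textbf{PC Method II:}\quad x^{k+1}=x^k-\gamma G^{-1}e^k.$$

Both converge for every $r>0$. The first contracts in the $G$-norm and the second in the $G^2$-norm [16, Theorems 1.2 and 1.3].

### 1.3 What Lies Between the Two Methods?

Apply CG to $Gp=e^k$, starting from zero. Its first iterate is the correction of Method I, and its last iterate is the correction of Method II. Since both ends converge for all $r$, it is natural to expect that one may stop anywhere in between, with CG or with some better Krylov solver.

This expectation is false. For the class of solvers defined in Section 3, we obtain the following picture.

| Solver | Fails on some problem | Converges on all problems |
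|---|---|---|
| Any solver in the class | $2\le m\le c_0\sqrt\kappa$ | |
| Conjugate residual (CR) | $2\le m\le c_0\sqrt\kappa$ | $m\ge C\sqrt\kappa$ |
| CG | $2\le m\le\frac14\sqrt\kappa\ln\kappa-C\sqrt\kappa$ | $m=1$, or $m\ge\frac14\sqrt\kappa\ln\kappa+C\sqrt\kappa$ |

The constants depend only on $\gamma$ and on the descent constant of the solver. The first row is the main result. It shows that the obstruction is finite termination, which the usual optimal Krylov solvers share.

### 1.4 Earlier Work

Method II is a form of relaxed Douglas–Rachford splitting. Inexact versions are known to converge with summable errors [3], with vanishing relative errors [8], and with relative error tests followed by an extragradient correction [1, 4]. A fixed, sufficiently large number of inner iterations is enough for related ADMM and primal-dual schemes [12, 18]. Bredies and Sun [2] allow any number of sweeps of a suitable *linear* preconditioner, and good results with one or two preconditioned CG steps are reported in [10].

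These convergence theorems give sufficient conditions. We know of no published lower bound that covers a whole class of nonlinear inner solvers. Our lower bounds concern the PC iteration, which stores only $x^k$. They make no claim about implementations that carry a separate multiplier.

Section 2 collects preliminaries. Section 3 defines the method and proves the convergence results. Section 4 proves the general lower bound, and Section 5 treats CG. Section 6 gives an application to (1.2) and an example in integers.

## 2 Preliminaries

Dividing $\phi$ by $r$ does not change the iterates, so we take $r=1$ in all proofs. Let $M=I-H$. The predictor is the unique point $\tilde x\in\Omega$ such that

$$\theta(y)\ge\theta(\tilde x)+(y-\tilde x)^T(x-\tilde x-Hx-c),\qquad\forall y\in\Omega.\tag{2.1}$$

**Lemma 2.1.** *For all $x,x'\in\mathbb R^n$ and $y\in\Omega$,*

$$(x-x')^TG\big(e(x)-e(x')\big)\ge\|e(x)-e(x')\|^2+\|x-x'\|_H^2,\tag{2.2}$$

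$$\phi(y)\ge\phi(\tilde x)+(y-\tilde x)^TMe(x).\tag{2.3}$$

*Proof.* Write (2.1) at $x$ with $y=\tilde x'$ and at $x'$ with $y=\tilde x$. Their sum is (2.2). Adding to (2.1) the gradient inequality of the quadratic at $\tilde x$ gives (2.3). □

Inequality (2.2) is the two-point form of [16, Theorem 1.1]. We follow [16, Section 3] in making use of its last term.

**Lemma 2.2.** *Let $j=\lceil\sqrt\kappa\rceil$ and $l=m-j\ge0$. There is a polynomial $R$ of degree at most $m$ with $R(0)=1$ and*

$$|R(g)|\le\varepsilon\frac{\sqrt{g-1}}g\quad\text{on }[1,\kappa],\qquad\text{where }\ \varepsilon=\frac2{\sinh((2l+1)/\sqrt\kappa)}.$$

*Proof.* Write $g=1+(\kappa-1)\sin^2s$. Then $g=0$ corresponds to $s=\mathrm i\psi$, where $\sinh\psi=(\kappa-1)^{-1/2}$ and $\psi\ge\tanh\psi=\kappa^{-1/2}$. The functions

$$R_1=-\frac{\sin^2js}{\sinh^2j\psi},\qquad R_2=\frac{\sin(2l+1)s}{\sin s}\cdot\frac{\sinh\psi}{\sinh(2l+1)\psi}$$

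are polynomials in $g$ of degrees $j$ and $l$, and both equal 1 at $g=0$. Since $\sinh j\psi\ge j\sinh\psi\ge1$, we have $|R_1|\le\min\{1,g-1\}\le2(g-1)/g$. Also $\sqrt{g-1}\,|R_2|\le\varepsilon/2$. Take $R=R_1R_2$. □

We also use two standard facts.

- **(F1)** The barycentric weights of the Chebyshev extreme points of an interval are proportional to $\pm1$, halved at the two endpoints [17, Chapter 5].
- **(F2)** A linear functional on a $k$-dimensional space of continuous real functions on a compact interval is a combination of at most $k$ point evaluations, with coefficients whose absolute values sum to its norm [14, Chapter 2].

## 3 Krylov Projection and Contraction (K-PC) Method

Let $\mathcal K_m(d)=\operatorname{span}\{d,Gd,\dots,G^{m-1}d\}$ and $\beta\in(0,1]$. An ***$m$-step solver*** for $G$ is a map $P:\mathbb R^n\to\mathbb R^n$ with the following properties.

- **(S1)** *Krylov form and homogeneity:* $P(d)\in\mathcal K_m(d)$, and $P(td)=tP(d)$ for real $t$.
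- **(S2)** *Finite termination:* $P(d)=G^{-1}d$ whenever $G^{-1}d\in\mathcal K_m(d)$, that is, whenever $d$ is a sum of at most $m$ eigenvectors of $G$.
- **(S3)** *Sufficient descent:* $d^TGP(d)\ge\beta(d^TGd)^2/\|Gd\|^2$ for $d\ne0$.

Condition (S3) compares the slope of $\|d-Gp\|^2$ along $P(d)$ with its slope along the best multiple of $d$. The map $P$ may be discontinuous and may use the whole spectrum of $G$.

Over $p\in\mathcal K_m(d)$, CG minimizes $\|d-Gp\|_{G^{-1}}$, and CR (equivalently MINRES) minimizes $\|d-Gp\|$. Both are $m$-step solvers with $\beta=1$. Indeed, CG has $d^TGP(d)=\|d\|^2$, while for CR the vector $GP(d)$ is the projection of $d$ onto a subspace containing $Gd$.

**K-PC Method**

**1.** Compute the predictor $\tilde x^k$ and set $e^k=x^k-\tilde x^k$.

**2.** Compute $p^k=P(e^k)$ and set $x^{k+1}=x^k-\gamma p^k$.

We first give a convergence test in terms of the residual $\rho^k=e^k-Gp^k$. It applies to any corrections $p^k$.

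**Theorem 3.1.** *Let $x^{k+1}=x^k-\gamma p^k$. Suppose that for some $\sigma\in[0,1)$ and all $k$,*

$$\|\rho^k\|\le\sigma\sqrt{2(2-\gamma)}\,\|p^k\|_{H/r}.\tag{3.1}$$

*Then $x^k$ converges to a solution, and both $\|e^k\|$ and $\phi(\tilde x^k)-\phi^*$ are $O(1/k)$.*

*Proof.* In this proof $C$ denotes constants independent of $k$. Let $\Delta^k=e^k-e^{k+1}$. By (2.2),

$$\gamma(e^k-\rho^k)^T\Delta^k\ge\|\Delta^k\|^2+\gamma^2\|p^k\|_H^2.$$

Together with (3.1), this gives

$$\begin{aligned}\|e^k\|^2-\|e^{k+1}\|^2&\ge\tfrac{2-\gamma}\gamma\|\Delta^k\|^2+2\gamma\|p^k\|_H^2+2(\rho^k)^T\Delta^k\\&\ge(1-\sigma)\Big(\tfrac{2-\gamma}\gamma\|\Delta^k\|^2+2\gamma\|p^k\|_H^2\Big).\end{aligned}$$

Hence $\|e^k\|$ is nonincreasing and

$$\|\Delta^k\|^2+\|Hp^k\|^2+\|\rho^k\|^2\le C(\|e^k\|^2-\|e^{k+1}\|^2).\tag{3.2}$$

If $e^k=0$, then $p^k=0$ by (3.2) and the sequence stops. So assume that no $e^k$ vanishes.

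Let $F_k=\phi(\tilde x^k)-\phi^*+\frac12(e^k)^TMe^k$. This is the forward-backward envelope of [13], minus $\phi^*$. We have $\tilde x^k-\tilde x^{k+1}=\gamma p^k-\Delta^k$ and $Mp^k=e^k-\rho^k-2Hp^k$. Thus (2.3) at $x^{k+1}$, followed by (3.2), yields

$$\begin{aligned}F_k-F_{k+1}&\ge\gamma(e^k-\Delta^k)^T(e^k-\rho^k-2Hp^k)+\tfrac12(\Delta^k)^TM\Delta^k\\&\ge\tfrac\gamma2\|e^k\|^2-C_1(\|e^k\|^2-\|e^{k+1}\|^2)\end{aligned}$$

for some $C_1\ge\kappa$. Therefore $V_k=F_k+C_1\|e^k\|^2$ satisfies

$$V_k\ge\phi(\tilde x^k)-\phi^*,\qquad V_k-V_{k+1}\ge\tfrac\gamma2\|e^k\|^2,\qquad k\|e^{2k}\|^2\le CV_k.\tag{3.3}$$

By the Cauchy–Schwarz inequality, (3.2) and (3.3),

$$\sum_{j=2k}^{4k-1}\|\rho^j\|\le C\sqrt k\,\|e^{2k}\|\le C\sqrt{V_k}.\tag{3.4}$$

Fix a solution $x^*$ and put $E_k=\|G(x^k-x^*)\|$. From (2.2) we get $\|e^k\|\le E_k$ and $\|G(x^k-x^*)-\gamma e^k\|\le E_k$. Hence

$$E_{k+1}\le E_k+\gamma\|\rho^k\|.\tag{3.5}$$

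From (2.3) with $y=x^*$ we get $V_k\le C\|e^k\|E_k$. So (3.3) implies

$$1/V_{k+1}-1/V_k\ge1/(CE_k^2).\tag{3.6}$$

Since $V_k\le V_0$, (3.4) and (3.5) give $E_k=O(\ln k)$, and then (3.6) gives $V_k=O(\ln^2k/k)$. Summing (3.4) over $k=1,2,4,\dots$ now shows that $\sum\|\rho^j\|<\infty$. By (3.5), $E_k$ converges for every solution $x^*$. Thus (3.6) improves to $V_k=O(1/k)$, and both rates follow from (3.3).

Finally, $\{x^k\}$ has a cluster point, which is a solution because $e$ is continuous. Taking it as $x^*$ gives $E_k\to0$. □

**Theorem 3.2.** *Let $\chi=1$ for CR and $\chi=\kappa$ for CG. If*

$$m\ge\lceil\sqrt\kappa\rceil+\frac{\sqrt\kappa}4\ln\frac{100\chi}{2-\gamma},$$

*then the K-PC method satisfies (3.1), and hence converges, from every starting point.*

*Proof.* We omit the index $k$. By Lemma 2.2, $\|R(G)e\|\le\varepsilon\|G^{-1}e\|_H$. This quantity bounds $\|\rho\|$ for CR and $\|\rho\|_{G^{-1}}$ for CG. Moreover,

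$$\|G^{-1}e\|_H\le\|p\|_H+\|\rho\|_{G^{-1}},\qquad\|\rho\|_{G^{-1}}\le\|\rho\|\le\sqrt\kappa\,\|\rho\|_{G^{-1}}.$$

Let $Y=\sqrt{\chi/(2-\gamma)}>1/\sqrt2$. The assumption on $m$ gives $2/\varepsilon\ge5Y-\frac12>2$. Therefore

$$\|\rho\|\le\frac{\sqrt\chi\,\varepsilon}{1-\varepsilon}\|p\|_H\le\frac{2Y}{5Y-2.5}\sqrt{2-\gamma}\,\|p\|_H\le1.4\sqrt{2-\gamma}\,\|p\|_H.$$

Since $1.4<\sqrt2$, (3.1) holds. □

## 4 A Lower Bound for All $m$-Step Solvers

Let $\nu=m^2/\kappa\le\frac12$. Take $\Omega=\mathbb R^{m+1}$, with coordinate vectors $f_0,\dots,f_m$, and let $c=0$ and

$$G=\operatorname{diag}(1,g_1,\dots,g_m),\qquad g_i=\kappa\sin^2\frac{i\pi}{2m}\ge\frac{i^2}\nu.\tag{4.1}$$

With $z=Gx$ and $Q=GP$, the method reads $z^{k+1}=z^k-\gamma Q(e^k)$.

The first lemma shows that a small perturbation of $d$ forces any solver either to take a very long step or to leave coordinate 0 almost unchanged.

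**Lemma 4.1.** *There is a unit vector $u\ge0$ with $u_0=0$ and the following property. If $t>0$ and $|d_i|\ge tu_i$ for all $i$, then*

$$|y_0|\le7\nu t^{-1}|d_0|\,\|y\|,\qquad\forall y\in G\mathcal K_m(d).$$

*Proof.* Let $L_0,\dots,L_m$ be the values at 1 of the Lagrange basis for the nodes $0,g_1,\dots,g_m$. Then $0<L_0<1$, and (F1) gives $0<|L_i|\le2/(g_i-1)\le4\nu/i^2$ for $i\ge1$. So $\Lambda=\sum_{i\ge1}|L_i|\le7\nu$. Put $u_i=\sqrt{|L_i|/\Lambda}$ for $i\ge1$.

Write $y=\alpha(G)d$, where $\deg\alpha\le m$ and $\alpha(0)=0$. Then $y_0=\alpha(1)d_0$ and

$$|\alpha(1)|\le\sum_{i\ge1}|L_i|\frac{|y_i|}{|d_i|}\le\frac\Lambda t\sum_{i\ge1}u_i|y_i|\le\frac\Lambda t\|y\|.\qquad\square$$

Next we build $\theta$ from a prescribed orbit. The formula is Rockafellar's [15, Section 24]; see [5] for counterexamples obtained by convex interpolation.

Given a unit vector $v\perp f_0$, we identify the complex number $t+\mathrm it'$ with the vector $tf_0+t'v$. We write $[z]$ for the orthogonal projection of $z$ onto this plane, and $z^\perp=z-[z]$.

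**Lemma 4.2.** *For each $s\in(0,1)$ there is $\eta=\eta(s)\in(0,\frac12]$ with the following property. Let $\nu\le\eta$, and let $a\in\mathbb C$ satisfy $\operatorname{Re}a-|a|^2\ge s$. Suppose that, for all $k$ and all $j\ne k$,*

$$|[z^k]|\ge s\|z^k\|,\qquad|[z^j]-[z^k]|\ge s(|[z^j]|+|[z^k]|),\qquad\|d^k-a[z^k]\|\le\eta|[z^k]|.$$

*Then there is a convex $\theta:\mathbb R^{m+1}\to\mathbb R$ for which $e(0)=0$ and $e(G^{-1}z^k)=d^k$ for all $k$.*

*Proof.* Adjoin the pair $(z,d)=(0,0)$, which preserves the assumptions. All constants below depend only on $s$. We have $|a|\le1$ and $s\le|1-a|\le1$, and $a/(1-a)=\mu+\mathrm i\mu'$ with $\mu\ge s$.

Put $n_k=|[z^k]|$ and $w_k=(1-a)[z^k]=w_k'+\mathrm iw_k''$. By (4.1), $x^k=G^{-1}z^k$ equals $z^k_0f_0+O(\eta n_k)$. Hence

$$\begin{aligned}\tilde x^k&:=x^k-d^k=w_k'f_0-(\mu'w_k'+\mu w_k'')v+O(\eta n_k),\\ \xi^k&:=d^k-Hx^k=(\mu w_k'-\mu'w_k'')f_0-w_k''v-(z^k)^\perp+O(\eta n_k).\end{aligned}$$

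Let $\theta_k=\frac\mu2|w_k|^2$. For $j\ne k$ and small $\eta$, there is $c_1>0$ such that

$$\theta_j-\theta_k-(\xi^k)^T(\tilde x^j-\tilde x^k)=\tfrac\mu2|w_j-w_k|^2+O\big(\eta(n_j+n_k)^2\big)\ge c_1(n_j+n_k)^2.\tag{4.2}$$

Define $\theta(x)=\sup_k\{\theta_k+(\xi^k)^T(x-\tilde x^k)\}$. Taking the zero pair as $j$ in (4.2) bounds the $k$th term by $Cn_k\|x\|-c_1n_k^2$, so $\theta$ is finite. By (4.2), $\theta(\tilde x^k)=\theta_k$ and $\xi^k\in\partial\theta(\tilde x^k)$. This is (2.1) at $x^k$. □

**Theorem 4.3.** *For $\gamma\in(0,2)$ and $\beta\in(0,1]$ there is $c_0>0$ with the following property. Let $2\le m\le c_0\sqrt\kappa$, and let $P$ be any $m$-step solver for the matrix (4.1). Then there are a convex $\theta:\mathbb R^{m+1}\to\mathbb R$ and a starting point such that $0$ solves (1.1), but $\|x^k\|$ and $\|e^k\|$ tend to infinity geometrically.*

*Proof.* We construct growing sequences with $z^{k+1}=z^k-\gamma Q(d^k)$ to which Lemma 4.2 applies. Write $D_k=a[z^k]$, and note that $|D_k|\le|[z^k]|$. Define

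$$h=1-\frac\gamma2,\quad N=\Big\lceil\frac{4\pi}\gamma\Big\rceil,\quad s_1=\min\Big\{\frac\gamma4,\frac{h^N}{17}\Big\},\quad\eta_1=\eta(s_1),\quad B=\frac{32}{\gamma h^{2N+1}}.$$

These numbers depend only on $\gamma$. Assume $\nu\le\eta_1$.

**Case 1: some $d^*$ with $\|d^*-f_0\|\le\eta_1$ has $\|Q(d^*)\|\ge B$.** We repeat this long step at growing scales, with exact steps in between.

Let $y=Q(d^*)$, and let $i^*\ge1$ minimize $|y_i|$ over $i\ge1$. Choose a unit vector $v$ with $v_0=v_{i^*}=0$ such that $y^\perp=y_{i^*}f_{i^*}$. Since $m\ge2$, this is possible and $\|y^\perp\|\le|[y]|$. Hence $|[y]|\ge B/2$. Vectors in the plane have at most $m$ nonzero coordinates, so $Q$ is the identity there by (S2).

For $\omega\in[-\pi,\pi]$, define $a$ by $1-\gamma a=he^{\mathrm i\omega/N}$. Then $|a-\frac12|\le\frac14$, so $\operatorname{Re}a-|a|^2\ge\frac3{16}$. Consider

$$\lambda=(1-\gamma a)^N(1-\gamma a[y])=-\gamma[y]h^Ne^{\mathrm i\omega}\Big(a-\frac1{\gamma[y]}\Big).$$

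The last factor has real part at least $\frac18$. Thus the argument of $\lambda$ increases by more than $\pi$ as $\omega$ runs through $[-\pi,\pi]$. Fix $\omega$ so that $\lambda$ is real. Then

$$|\lambda|\ge\gamma|[y]|h^N/8\ge2h^{-N-1}.$$

Start from $z^0=1/a$. Take $d^k=\lambda^jd^*$ if $k=j(N+1)$, and $d^k=D_k$ otherwise. By (S1) and induction, $D_{j(N+1)}=\lambda^j$, and the next $N+1$ values of $|D_k|$ are

$$|\lambda|^{j+1}h^{-N},\ \dots,\ |\lambda|^{j+1}h^{-1},\ |\lambda|^{j+1}.\tag{4.3}$$

Any two of the numbers $|D_k|$ therefore differ by a factor of at least $1/h$. This gives the separation required in Lemma 4.2, with constant $\gamma/4$. For the indices in (4.3),

$$\|(z^k)^\perp\|\le2\gamma|\lambda|^j|[y]|\le16h^{-N}|D_k|.$$

Also $\|d^k-D_k\|\le\eta_1|D_k|$ for all $k$. So Lemma 4.2 applies with $s=s_1$.

**Case 2: $\|Q(d)\|<B$ whenever $\|d-f_0\|\le\eta_1$.** We let $D_k$ rotate slowly, and perturb $d^k$ in a sector where this increases $|D_k|$. All constants in this case depend only on $\gamma$ and $\beta$.

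Take $v=f_m$ and $\psi_0=\eta_1/4$. For $\psi\in[\psi_0,2\psi_0]$, let

$$d(\psi)=e^{-\mathrm i\psi}-\sqrt\nu\,u,\qquad y=Q(d(\psi)).$$

For small $\nu$ we have $\|d(\psi)-f_0\|\le\eta_1$, so $\|y\|<B$. Lemma 4.1 then gives $y_0=O(\sqrt\nu)$. Since $Gd(\psi)/\kappa=-\sin\psi\,f_m+O(\sqrt\nu)$, condition (S3) gives

$$-y_m\sin\psi\ge\beta\sin^2\psi-O(\sqrt\nu).$$

Now $\zeta(\psi):=e^{\mathrm i\psi}[y]=-y_m(\sin\psi-\mathrm i\cos\psi)+O(\sqrt\nu)$. With $b_0=\frac\beta2\sin^2\psi_0$ and $\nu$ small, it follows that

$$\operatorname{Re}\zeta(\psi)\ge b_0,\qquad-\operatorname{Im}\zeta(\psi)\ge b_0,\qquad|\zeta(\psi)|\le B.\tag{4.4}$$

Let $a=2\epsilon^2-\mathrm i\epsilon$ with $\epsilon>0$ small, so that $\operatorname{Re}a>|a|^2$. Start from $z^0=f_0$. If $D_k=te^{-\mathrm i\psi}$ with $t$ real and $\psi\in[\psi_0,2\psi_0]$, take a *perturbed step*, $d^k=t\,d(\psi)$, and put $\zeta_k=\zeta(\psi)$. Otherwise take $d^k=D_k$ and $\zeta_k=1$. By (S1), and by (S2) with $m\ge2$,

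$$D_{k+1}=(1-\gamma a\zeta_k)D_k,\qquad\log(D_{k+1}/D_k)=\mathrm i\gamma\epsilon\zeta_k+O(\epsilon^2).$$

For small $\epsilon$, this and (4.4) show that:

- every step advances $\arg D_k$ by an amount between $\gamma b_0\epsilon/2$ and $2\gamma B\epsilon$;
- a perturbed step raises $\ln|D_k|$ by at least $\gamma b_0\epsilon/2$;
- any other step changes $\ln|D_k|$ by $O(\epsilon^2)$.

Crossing either of the two opposite sectors takes at least $\psi_0/(4\gamma B\epsilon)$ perturbed steps, and so gains at least $b_0\psi_0/(8B)$.

Suppose the argument advances by a total of $\Theta$ between indices $j<k$. If $\Theta\ge3\pi/2$, at least $\Theta/(3\pi)$ sectors are crossed, and $k-j=O(\Theta/\epsilon)$. Hence

$$\ln|D_k/D_j|\ge\Big(\frac{b_0\psi_0}{24\pi B}-O(\epsilon)\Big)\Theta.$$

Fix $\epsilon$ so that the bracket is positive. If instead $\Theta<3\pi/2$, the angle between $D_j$ and $D_k$ is at least $\gamma b_0\epsilon/2$, and $\ln|D_k/D_j|\ge-O(\epsilon)$.

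In both situations there are constants $c_2,C>0$ with

$$|D_j-D_k|\ge c_2(|D_j|+|D_k|),\qquad|D_j|\le Ce^{-c_2(k-j)}|D_k|.$$

The second bound gives $\|(z^k)^\perp\|\le\gamma B\sum_{j<k}|D_j|=O(|D_k|)$. Finally, $\|d^k-D_k\|\le\sqrt\nu\,|D_k|$. So Lemma 4.2 applies with some $s_2=s_2(\gamma,\beta)$ once $\sqrt\nu\le\eta(s_2)$.

In both cases $|D_k|$ grows geometrically, and hence so do $\|x^k\|$ and $\|e^k\|=\|d^k\|$. Every restriction on $\nu=m^2/\kappa$ depended only on $\gamma$ and $\beta$. □

Condition (S2) cannot be omitted. The correction of Method I satisfies (S1) and (S3) for every $m$, and that method always converges.

## 5 The Threshold for the Conjugate Gradient Corrector

We now show that the logarithm in Theorem 3.2 is necessary, with the same constant $\frac14$.

For nodes $0<g_0<\dots<g_m$, let $\ell_i=\prod_{j\ne i}g_j/(g_j-g_i)$. These numbers alternate in sign, and

$$F(0)=\sum_i\ell_iF(g_i)\qquad\text{for every polynomial }F\text{ with }\deg F\le m.\tag{5.1}$$

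The next formula is of the kind used in worst-case studies of Krylov methods [6, 11].

**Lemma 5.1.** *If $G=\operatorname{diag}(g_0,\dots,g_m)$ and no $d_i$ vanishes, then $m$ CG steps leave the residual*

$$\rho_i=\frac{g_i\ell_i/d_i}{\sum_jg_j\ell_j^2/d_j^2}.$$

*Proof.* Let $R$ be the polynomial of degree at most $m$ with $R(g_i)=\rho_i/d_i$. By (5.1), $R(0)=1$, so $\rho\in d+G\mathcal K_m(d)$. Applying (5.1) to $g,\dots,g^m$ shows that $\rho\perp\mathcal K_m(d)$. These two properties characterize the CG residual. □

**Lemma 5.2.** *Let $0<\delta\le t/3$. There is $C$ such that, whenever*

$$2\le m\le\tfrac14\sqrt\kappa\ln\kappa-C\sqrt\kappa,\tag{5.2}$$

*there are nodes $1<g_0<\dots<g_m=\kappa$ with*

$$g_{m-1}\ge\tfrac23\kappa,\qquad\tfrac t2\le|\ell_{m-1}|,|\ell_m|\le2t,\qquad\sum_{i\le m-2}\sqrt{g_i/\kappa}\,|\ell_i|\le\delta.$$

*Proof.* Note that (5.2) forces $\kappa>e^{4C}$. Let $K=\kappa m/(m+1)$ and $\zeta=(\sqrt K-1)/(\sqrt K+1)$. For large $C$,

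$$m\ln\frac1\zeta\le\frac{2m}{\sqrt K-1}\le\frac{2m}{\sqrt\kappa}+1\le\tfrac12\ln\kappa-2C+1,$$

and so $2\zeta^{-m}\le\delta\sqrt K$.

Suppose that $\deg F\le m$ and $|F(g)|\le\sqrt g$ on $[1,K]$. The map $g(w)=(1-\zeta w)(1-\zeta/w)/(1-\zeta)^2$ sends the unit circle onto $[1,K]$. The function $(1-\zeta)w^mF(g(w))/(1-\zeta w)$ is analytic on the closed unit disc and has modulus at most 1 on the circle. The maximum principle at $w=\zeta$ gives $|F(0)|\le2\zeta^{-m}$.

Apply (F2) to the functions $F(g)/\sqrt g$ with $F=(1-g/K)^2F_1$ and $\deg F_1\le m-2$. We obtain points $g_0,\dots,g_{m-2}\in[1,K]$ and coefficients $\alpha_i$ such that, for all these $F$,

$$F(0)=\sum_{i\le m-2}\alpha_iF(g_i)/\sqrt{g_i},\qquad\sum|\alpha_i|\le\delta\sqrt K.$$

The points are distinct and smaller than $K$, since otherwise some such $F$ would vanish at all of them but not at 0. Thus $\alpha_i(1-g_i/K)^2/\sqrt{g_i}$ are the Lagrange coefficients at 0 of these $m-1$ nodes.

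Add the nodes $g_{m-1}=K$ and $g_m=K(1+s)$, where $0<s\le1/m$. This divides the old coefficients by $(1-g_i/K)(1-g_i/g_m)$. Hence

$$\sum_{i\le m-2}\sqrt{g_i/K}\,|\ell_i|\le\delta.$$

As $s\to0$, we have $|\ell_m|\to\infty$. For $s=1/m$, apply (5.1) to $(g/K)^{m-1}(1-g/K)$ to get

$$\frac{|\ell_m|}m\le\delta\max_{0\le y\le1}y^{m-3/2}(1-y)\le\frac\delta{m-1/2},$$

so that $|\ell_m|<t$. Thus $|\ell_m|=t$ for some $s<1/m$.

Multiply all nodes by $\kappa/g_m>1$. This leaves the $\ell_i$ unchanged and gives the first and third assertions. Finally, $\sum g_i\ell_i=0$ implies $\big|g_{m-1}|\ell_{m-1}|/\kappa-t\big|\le\delta$, which gives the second. □

**Theorem 5.3.** *For each $\gamma\in(0,2)$ there is $C$ with the following property. If (5.2) holds, there is a strictly convex quadratic program over a box in $\mathbb R^{m+1}$, with $\|G\|=\kappa$, on which the K-PC method with $m$ CG steps has an attracting cycle of period two. In particular, the method fails to converge from an open set of starting points.*

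*Proof.* Let $t=\gamma/100$ and $\epsilon=\min\{t^2,(2-\gamma)/20\}$. Take the nodes of Lemma 5.2 with $\delta=\epsilon^2$, and let $G=\operatorname{diag}(g_i)$, $\theta=0$ and $c=0$. Denote the last two indices by $+$ and $-$, so that $\ell_+>0>\ell_-$.

*A component that CG does not correct.* Define a probability vector $\omega$ by

$$\omega_+=\ell_+,\qquad\omega_i=\epsilon\sqrt{g_i/\kappa}\,|\ell_i|\quad(i\le m-2),$$

which leaves $\omega_-\ge0.9$. Put $d_i=|\ell_i|\sqrt{g_i/\omega_i}$ and $p=P(d)$. By Lemma 5.1, $\rho_i=R_id_i$ with $R_i=\omega_i/\ell_i$. Since $R_+=1$, we have $p_+=0$.

Split $d=a+b$ with $a=d_+f_+$. Then

$$\|a\|^2=g_+\ell_+\ge\kappa t/3,\qquad\|b\|^2\le4\kappa t^2/0.9+\kappa\epsilon\le6\kappa t^2.$$

Let $S$ change the signs of all coordinates except $+$. By Lemma 5.1, $P$ commutes with $S$. Hence $P(a\pm b)=\pm p$.

*The cycle.* Let $u=\frac\gamma2p-b$ and $v=b-\frac\gamma2Hp$. Both are orthogonal to $a$. The orthogonality of the CG residual gives $b^TGp=\|d\|^2$ and $\|p\|_G^2=p^Tb$, so $p\ne0$ and $\|p\|_H\le\|p\|_G\le\|b\|$. Therefore

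$$u^Tv=\tfrac\gamma2\|d\|^2-\|b\|^2-\tfrac{\gamma^2}4\|p\|_H^2\ge\tfrac\gamma2\|a\|^2-2\|b\|^2>0.\tag{5.3}$$

Since the angle between $u$ and $v$ is acute, we can choose a new orthonormal basis as follows. The vectors $u$ and $v$ have positive first and second coordinates and no others, while all the remaining coordinates of $a$ are positive. In this basis, let

$$\Omega=[-u_1,u_1]\times[-u_2,u_2]\times\prod_{j\ge3}[-2a_j,-a_j].$$

At $x^\pm=\pm\frac\gamma2p$ we have $x^\pm-Hx^\pm=\pm(u+v)$, and every coordinate of this point lies strictly outside its interval. So the predictor equals $\pm u-a$ throughout a neighborhood of $x^\pm$. It follows that $e(x^\pm)=a\pm b$, and the method maps $x^\pm$ to $x^\mp$.

*Attraction.* The Jacobians of the iteration at $x^+$ and $x^-$ are $I-\gamma P'(d)$ and $S(I-\gamma P'(d))S$. Return to the eigenbasis, and divide coordinate $i$ by $d_i$. Differentiating Lemma 5.1 shows that $P'(d)$ then has the entries

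$$J_{ij}=\big((1+R_i)\delta_{ij}-2R_i\omega_j\big)/g_i.$$

Use the norm $\max_i|y_i|/w_i$, with $w_+=2$ and all other $w_i=1$. The map $S$ preserves this norm. Let $O_i=\sum_{j\ne i}|J_{ij}|w_j/w_i$ and $T=-R_-\in(0,2/t]$. Since $|R_i|\le\epsilon$ for $i\le m-2$, we have the following bounds.

| Row | $g_iJ_{ii}$ | $g_iO_i$ |
|---|---|---|
| $i\le m-2$ | in $[1-\epsilon,1+\epsilon]$ | $\le4\epsilon$ |
| $+$ | $2(1-\omega_+)$ | $1-\omega_+$ |
| $-$ | in $[1+0.8T,1+T]$ | $\le0.4T$ |

Thus $J_{ii}>O_i$ in every row. Also $\gamma(J_{ii}+O_i)<2$. For $i\le m-2$ this follows from the choice of $\epsilon$, and for the last two rows from $g_\pm\ge\frac23e^{4C}$ with $C$ large. Hence both Jacobians have norm less than 1, and the cycle is attracting. □

## 6 Application in Compressive Sensing and an Example

The same failure occurs for the model (1.2).

**Corollary 6.1.** *Under the assumptions of Theorem 5.3, for every $\tau>0$ there is a BPDN problem, with square invertible $A$ and $\|G\|=\kappa$, on which the method with $m$ CG steps has cycles of period two arbitrarily close to the unique solution.*

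*Proof.* In the preceding construction, move mass from $\omega_-$ to $\omega_0$. This keeps $a$ and $p_+=0$ unchanged, while $\|b\|\to\infty$ as $\omega_-\to0$. By the identity in (5.3), $u^Tv\to-\infty$. So we may arrange that $u^Tv=0$.

Choose orthonormal coordinates whose first axis contains $v$ and is orthogonal to $a$ and $u$. In these coordinates put

$$\bar x=(0,1,\dots,1)^T,\qquad A=H^{1/2},\qquad\hat b=A\bar x+\tau A^{-1}\bar x.$$

Let $\Pi$ set the first coordinate to zero. For small $y$, soft thresholding gives $e(\bar x+y)=y-\Pi(I-H)y$. In particular, $\bar x$ is the solution. This linear map sends $a/(g_+-1)$ to $a$ and $\frac\gamma2p$ to $b$. Hence the two points

$$\bar x+s\Big(\frac a{g_+-1}\pm\frac\gamma2p\Big)$$

form a cycle for every small $s>0$. □

### An example in integers

Let $r=4$, $\gamma=1$, $\theta=0$, $c=0$ and

$$H=\operatorname{diag}(0,392,441),\qquad\Omega=\{(27s,35s,-72)\mid|s|\le1\}.$$

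Methods I and II both converge to the solution $(0,0,-72)$.

At $x^0=(9,1,0)$, the predictor is $(-27,-35,-72)$ and $e^0=(36,36,72)$. Two CG steps give

$$p^0=(445e^0-4Ge^0)/882=(18,2,0),$$

because the residual $(18,-162,72)$ is orthogonal to $e^0$ and to $Ge^0=(36,3564,8010)$. Thus $x^1=-x^0$, and $x^2=x^0$ by symmetry. On this problem the method converges with one CG step or with three, and it cycles with two.

## 7 Concluding Remarks

PC Methods I and II are the two ends of one CG process, but their convergence for arbitrary $r$ does not extend to the steps in between. Within the class (S1)–(S3), a solver with $m\ge2$ needs order $\sqrt\kappa$ steps in the worst case. CR attains this order, while CG needs $\frac14\sqrt\kappa\ln\kappa+O(\sqrt\kappa)$ steps. When $\|H\|$ is unknown, the computable test (3.1) can be used to stop the inner iteration.

We have not determined the best constant for CR, or whether Theorem 4.3 remains true without (S3).
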